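\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gm}{\gamma_{\min}}
\newcommand{\gM}{\gamma_{\max}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Hb}{\overline{H}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assum}[definition]{Assumption}

\begin{document}
\title{Sharp limits of threshold and tree selection\\ in Generalized Pareto regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Generalized Pareto regression tree depends on a threshold and on a number of leaves. We determine when both can be chosen from the data without loss. The answer depends on the second-order parameter $\rho$. First, a validation sample allows one to select, among arbitrary fitted tail models, one whose $L^2$ error is that of the best, up to logarithmic factors and a remainder, if and only if $\rho\le-1$. For $\rho>-1$, the optimal guarantee is the oracle error raised to the power $2|\rho|/(1+|\rho|)$. Second, the minimax rate over trees with $K$ leaves is $(K/n)^{|\rho|/(1+2|\rho|)}$ up to logarithms, and we characterize all the families of rate exponents that a single estimator can attain. Adaptation to $K$ alone or to $\rho$ alone has no polynomial cost. Adaptation to all $K$ and all $\rho\le\rho_0$ is possible if and only if $\rho_0\le-1/2$. The obstruction comes from small leaves with a large scale, which imitate a change of tail index. The optimal procedure detects them by counting pairs of exceedances with nearby covariates.
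\end{abstract}

\section{Introduction}

The Peaks over Threshold method extrapolates beyond the range of the data by fitting a Generalized Pareto (GP) distribution to the excesses over a high threshold \citep{balkema,pickands}. When the tail depends on covariates, the statistician must decide how far to go into the tail, and also how finely to divide the covariate space. Farkas, Heranval, Lopez and Thomas \citep{farkas} studied GP regression trees. They bounded the distance between a fitted tree and its population counterpart uniformly in the threshold, so as to allow a data-dependent choice, and they analyzed pruning at each threshold. How to choose the threshold was left open. In the present paper, we ask whether any rule can make both choices as well as an oracle, when the error is measured against the true conditional tail.

Each choice is well understood in isolation. Without covariates, Hall and Welsh \citep{hall} found the optimal rate for the tail index in terms of the second-order parameter $\rho<0$. Carpentier and Kim \citep{carpentier} and Boucheron and Thomas \citep{boucheron} showed that ignorance of $\rho$ costs only a power of $\log\log n$, see also \citep{lederer} and the review \citep{belzile}. For least squares trees, introduced in \citep{breiman}, pruning satisfies oracle inequalities \citep{gey}, and globally optimized trees are nearly minimax \citep{xu}. It is natural to expect that the two kinds of adaptation can be combined. Flexible tail regression methods, such as boosting \citep{velthoen} and forests \citep{gnecco}, are indeed commonly tuned by validation. See \citep{engelke} for a survey of these methods.

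We show that this expectation is correct in an explicit range of $\rho$, and false outside it. The critical value is $\rho=-1$ for selection among arbitrary fitted models. It is $\rho=-1/2$ for adaptation over trees of unknown size. In both problems we find the exact polynomial price beyond the critical value. For example, an estimator that is rate-optimal on one-leaf trees for every $\rho<0$ has no uniform polynomial rate on trees with $n^{\kappa}$ leaves, for any $\kappa>0$, even if the response is exactly Pareto in each leaf.

Section \ref{sec:method} presents the model and a selection rule. Section \ref{sec:main} states the main results, and Section \ref{sec:conclusion} discusses their scope. All proofs are in the Appendix.

\section{Model selection for extreme value regression}\label{sec:method}

The model is given in Section \ref{sec:model} and the selection rule in Section \ref{sec:rule}. Section \ref{sec:compare} relates our approach to earlier ones.

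\subsection{Heavy tails and regression}\label{sec:model}

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Let $\mu$ be the law of $X$, let $\mu_n$ be its empirical version, and put $L=\log n$. We work with $Z=\log Y$ (equal to $-\infty$ if $Y\le0$) and write $\Fb(z|x)=\PP(Z>z\mid X=x)$. On this scale, the Pareto distribution with scale $e^\lambda$ and tail index $\gamma$ has survival function
\[
\Hb_\theta(z)=\exp\{-(z-\lambda)_+/\gamma\},\qquad\theta=(\lambda,\gamma).
\]
Fix $A>0$, $0<\gm<\gM$ and $a_0>\gm$, and let $\Theta_n=[-a_0L,a_0L]\times[\gm,\gM]$. As in \citep{farkas}, the tail index lies in a compact set and the scale may grow polynomially with $n$.

\begin{assum}\label{a:tail}
For some $\tau\ge0$ and some measurable function $\theta(x)=(\lambda(x),\gamma(x))$ with values in $\Theta_n$,
\begin{equation}\label{eq:hall}
|\Fb(z|x)-\Hb_{\theta(x)}(z)|\le A\,\Hb_{\theta(x)}(z)^{1+1/\tau}\qquad\text{for all $x$ and all }z\ge\lambda(x).
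\end{equation}
For $\tau=0$, the right-hand side is $0$.
\end{assum}

This is the usual second-order Pareto condition \citep{hall,carpentier}, with
\[
\tau=1/|\rho|.
\]
It identifies $\theta(x)$, and it becomes weaker as $\tau$ grows. It implies that the excess of $Y$ over a high threshold $u$, given $X=x$, is GP with scale $u\gamma(x)$ and shape $\gamma(x)$, up to an error of order $\PP(Y>u\mid X=x)^{|\rho|}$. The Fr\'echet distribution and the Burr distribution simulated in \citep{farkas} have $\tau=1$. The Student distribution with $\nu$ degrees of freedom has $\tau=\nu/2$.

The quantile of $\Hb_\theta$ with exceedance probability $e^{-w}$ is $z_\theta(w)=\lambda+\gamma w$. We call $w$ its \emph{depth}. A \emph{candidate} is a measurable function $a$ of $x$ with values in $\Theta_n$. For instance, a GP fit with scale $\sigma$, shape $\gamma$ and exceedance probability $p$ gives the candidate $(\log(\sigma/\gamma)+\gamma\log p,\gamma)$, projected on $\Theta_n$. We use the distances
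\[
D(\theta,\theta')=1\wedge\max_{0\le w\le L}|z_\theta(w)-z_{\theta'}(w)|,\qquad
\Delta(a,b)=\Big(\int D(a(x),b(x))^2\,d\mu(x)\Big)^{1/2},
\]
and often omit the argument $x$. Thus $\Delta$ measures the relative error on all Pareto quantiles up to the level $1-1/n$. It also controls the tail index, because $|\gamma-\gamma'|\le(2\vee\gM)D(\theta,\theta')$.

\subsection{Selection by calibration checks}\label{sec:rule}

The rule compares candidates in pairs. It looks at the region where two candidates disagree, and counts exceedances at a depth that depends on the size of the disagreement.

\subsubsection{Comparison step: witnesses and checks}

Let $\mathcal E=\{2^{-k}:k\ge1,\ 2^{-k}\ge1/n\}$. Take candidates $a,b$, a number $\eta\in\mathcal E$ and a depth $w\in[0,L-1]$. The \emph{witnesses} of $\{a,b\}$ at $(\eta,w)$ are the four pairs $(B,v)$ given by
\[
v\in\{w,w+1\},\qquad B=\Big\{x:\ \eta<D(a,b)\le2\eta,\ \ \pm\big(z_b(v)-z_a(v)\big)\ge\frac{\eta}{3L}\Big\}.
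\]
These four sets cover $\{\eta<D(a,b)\le2\eta\}$. Indeed, an affine function bounded by $\eta/(3L)$ at $w$ and $w+1$ is bounded by $\eta$ on $[0,L]$.

The ratio of observed to predicted exceedances of $a$ on $B$ is
\[
\widehat\Pi_a(B,v)=\frac{e^v}{n\mu_n(B)}\sum_{i=1}^n\mathbf 1\{X_i\in B,\ Z_i>z_{a(X_i)}(v)\}.
\]
We say that $a$ \emph{passes the check} $(B,v,\eta)$ if
\[
|\widehat\Pi_a(B,v)-1|\le2\zeta,\qquad\text{where }\zeta=\frac{\eta}{24\gM L}.
\]

\subsubsection{Selection step}\label{sec:selection}

Let $\theta_1,\dots,\theta_M$ be candidates fitted on independent data. They may be the pruned subtrees of GP trees grown at several thresholds, or the outputs of any other method. Fix $\bar\tau\ge1$, and put $w_*=2/\gm$ and $\omega=2\log(Mn)$. For $\delta\le\eta$ in $\mathcal E$ with $\delta^2\ge\omega/n$, define $w=w(\eta,\delta)$ and $m=m(\eta,\delta)$ by
\begin{equation}\label{eq:wm}
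e^{-(w-w_*)}=L^{-2\bar\tau}\max\Big(\eta^{\bar\tau},\frac{\omega}{n\delta^2}\Big),\qquad m=L^{2\bar\tau+5}\,\frac{\delta^2}{\eta^2}.
\end{equation}
Only pairs with $m\le1$ are used. For these, $w_*\le w\le L-1$ when $n$ is large.

The \emph{checks of order $\delta$} for $\theta_j$ are the triples $(B,v,\eta)$ such that $\eta\ge\delta$, $(B,v)$ is a witness of some $\{\theta_j,\theta_k\}$ at $(\eta,w(\eta,\delta))$, and $\mu_n(B)\ge m(\eta,\delta)$. A candidate is \emph{$\delta$-admissible} if it passes all its checks of order $\delta$ or larger. We select a candidate $\widehat\theta$ that is $\delta$-admissible for the smallest possible $\delta$, or an arbitrary one if there is none. The cost is polynomial in $M$ and $n$.

\subsection{Comparison with earlier approaches}\label{sec:compare}

Estimation by pairwise tests is classical, see Birg\'e \citep{birge}, and the search for the smallest admissible accuracy follows Lepski \citep{lepski}. Comparing observed and predicted exceedances is the idea behind tail calibration \citep{allen} and related diagnostics \citep{mackay}. Counting coincidences, which we do in Section \ref{sec:adapt}, is a standard device in distribution testing \citep{goldreich}.

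That a small mixture component can dominate a tail is well known. It underlies the theorem of Brehmer and Strokorb \citep{brehmer} that the tail index is not elicitable. The closest precedent for our negative results is due to Liu and Gao \citep{liu}: in density estimation under Huber contamination, one can adapt to the smoothness or to the contamination level, but not to both. Our data are not contaminated. The part of the outliers is played by leaves of the true tree, and the covariates make these leaves partly visible. This is why joint adaptation remains possible in a nontrivial range. To our knowledge, neither critical value of $\rho$ has been identified before.

\section{Main results}\label{sec:main}

After fixing notations, we treat selection among arbitrary candidates (Section \ref{sec:oracle}), estimation of a tree with known $K$ and $\tau$ (Section \ref{sec:minimax}), and joint adaptation (Section \ref{sec:adapt}).

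\subsection{Notations}

Let $\mathcal P(\tau)$ be the set of laws of $(X,Y)$ that satisfy Assumption \ref{a:tail}. Let $\mathcal T(K,\tau)$ be the set of those that also satisfy the next assumption, in which $d\ge1$ and $\bar f\ge1$ are fixed.

\begin{assum}\label{a:tree}
The covariate $X$ has a density on $[0,1]^d$ with values in $[1/\bar f,\bar f]$. The function $\theta$ is constant on the leaves of a binary tree with axis-parallel splits and at most $K$ leaves.
\end{assum}

The conditional law may vary inside a leaf, subject to \eqref{eq:hall}. Upper bounds are proved for $\Delta$, and lower bounds for the weaker loss $\|\widehat\gamma-\gamma\|_1=\int|\widehat\gamma-\gamma|\,d\mu$. Both therefore apply to the $L^2$ error of the tail index. The letters $c,C$ denote positive constants that may change from line to line. These constants, and the meaning of ``$n$ large'', depend only on the fixed parameters, and not on $K$, $M$, the candidates or the law in the class.

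\subsection{Oracle inequalities}\label{sec:oracle}

The first result needs no assumption on the covariates or on the regularity of $\theta$.

\begin{theorem}\label{th:oracle}
Let $\widehat\theta$ be the rule of Section \ref{sec:selection}. For $n$ large, all $\tau\in[0,\bar\tau]$ and all $P\in\mathcal P(\tau)$, with probability at least $1-1/n$,
\[
\Delta(\widehat\theta,\theta)\le CL^{\bar\tau+3}\left\{\Big(\min_{j\le M}\Delta(\theta_j,\theta)\Big)^{2/(1+\bar\tau)}+\Big(\frac{\log(Mn)}{n}\Big)^{1/(2+\tau)}\right\}.
\]
\end{theorem}

With $\bar\tau=1$, this is an oracle inequality valid for all $\rho\le-1$, for a rule that does not use $\rho$. With $\bar\tau>1$, the oracle error is raised to a power smaller than one. No method can improve this power, even if $\tau$ is known, the sample is arbitrarily large, and the estimator is allowed to leave the list.

\begin{theorem}\label{th:nooracle}
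Let $\tau>1$ and let $X$ be uniform on $[0,1]$. For $n$ large and $0<\delta_0\le c$, there are two constant candidates with the following property. For every estimator $\widehat\gamma$, some $P\in\mathcal P(\tau)$ satisfies
\[
\min_{j=1,2}\Delta(\theta_j,\theta)\le\delta_0\qquad\text{and}\qquad\PP\Big(\|\widehat\gamma-\gamma\|_1\ge c\,\delta_0^{2/(1+\tau)}\Big)\ge\frac14 .
\]
If $k=\gm/\gM<(\tau-1)/(\tau+1)$, the same holds under the restriction $|\lambda|\le1$, with the exponent $2/\{(1+\tau)(1-k)\}<1$ in place of $2/(1+\tau)$.
\end{theorem}

Taking for $\delta_0$ a small negative power of $n$ rules out, for $\rho>-1$, any oracle inequality with a factor $n^{o(1)}$ and a polynomially small remainder. By the second statement, this persists with bounded scales when the range of the tail index is wide enough.

The critical value has a simple explanation. An error $\eta$ in the tail index stands out from the second-order bias only at exceedance probabilities below $\eta^\tau$. At that level it displaces a probability mass $\eta^{1+\tau}$. A candidate with $L^2$ error $\delta_0$ may be entirely wrong on a region of mass $\delta_0^2$, and this region can supply the displaced mass as soon as $\eta^{1+\tau}\le\delta_0^2$. The proofs are in Sections \ref{pf:oracle} and \ref{pf:nooracle}.

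\subsection{Minimax rate for a tree of known size}\label{sec:minimax}

\begin{theorem}\label{th:minimax}
Let $\tau\ge0$, $n$ be large and $1\le K\le n$. There is an estimator $\widehat\theta$ such that, for all $P\in\mathcal T(K,\tau)$, with probability at least $1-1/n$,
\begin{equation}\label{eq:minimax}
\Delta(\widehat\theta,\theta)\le L^C(K/n)^{1/(2+\tau)}\qquad\text{and}\qquad\mu\{D(\widehat\theta,\theta)=1\}\le L^CK/n .
\end{equation}
Conversely, every estimator satisfies $\sup_{\mathcal T(K,\tau)}\E\|\widehat\gamma-\gamma\|_1\ge c\,(K/n)^{1/(2+\tau)}$.
\end{theorem}

This rate includes the misspecification bias and the cost of finding the partition. It is the benchmark for adaptation. The proof is in Section \ref{pf:minimax}.

\subsection{Joint choice of the threshold and of the number of leaves}\label{sec:adapt}

Let $\mathcal I$ be any bounded subset of $[0,1)\times[0,\infty)$. A function $\alpha:\mathcal I\to(0,\infty)$ is \emph{attainable} if, for every $\iota>0$, one sequence of estimators satisfies
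\[
\sup_{\mathcal T(n^\kappa,\tau)}\E\,\Delta(\widehat\theta,\theta)=O\big(n^{-\alpha(\kappa,\tau)+\iota}\big)\qquad\text{for all }(\kappa,\tau)\in\mathcal I .
\]

\begin{theorem}\label{th:frontier}
The function $\alpha$ is attainable if and only if, for all $(\kappa,\tau)$ and $(\kappa',\tau')$ in $\mathcal I$,
\begin{equation}\label{eq:frontier}
\alpha(\kappa,\tau)\le\frac{1-\kappa}{2+\tau}\qquad\text{and}\qquad
\min\{\alpha(\kappa,\tau),\alpha(\kappa',\tau')\}\le\frac{1-\kappa/2}{1+\tau'} .
\end{equation}
The same equivalence holds for the loss $\|\widehat\gamma-\gamma\|_1$.
\end{theorem}

The first inequality is the minimax bound. The second says that a tree with $K$ leaves can hide a mass $\sqrt K/n$ in leaves so small that none receives two observations. The data then look like a homogeneous sample with a different tail index.

The bound \eqref{eq:minimax} leaves a larger mass, of order $K/n$, unlocated. The main work in the proof (Section \ref{pf:frontier}) is to close the gap between $K/n$ and $\sqrt K/n$. In this range the small leaves need not be located, because pairs of exceedances reveal their presence.

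\begin{corollary}\label{cor}
Let $\alpha^*(\kappa,\tau)=(1-\kappa)/(2+\tau)$ be the minimax exponent.
\begin{enumerate}
\item[(i)] $\alpha^*$ is attainable if $\kappa$ is known, or if $\tau$ is known.
\item[(ii)] $\alpha^*$ is attainable on $[0,\kappa_+]\times[\tau_-,\tau_+]$ if and only if
\[
\tau_+-\tau_-\le2\qquad\text{or}\qquad\kappa_+\le\frac{2}{2+\tau_+}.
\]
It is attainable for all $\kappa\in[0,1)$ and all $\rho\in[-\infty,\rho_0]$ if and only if $\rho_0\le-1/2$.
\item[(iii)] Suppose that an estimator has maximal risk $n^{-1/(2+\tau)+o(1)}$ on $\mathcal T(1,\tau)$ for every $\tau$. Then, for every $\kappa\in(0,1)$, its maximal risk on $\mathcal T(n^\kappa,0)$ is at least $n^{-o(1)}$.
\end{enumerate}
\end{corollary}

For example, the minimax rate is $n^{-1/4}$ for exact Pareto trees with $\sqrt n$ leaves, and $n^{-1/6}$ for one leaf with $\rho=-1/4$. Every estimator has risk at least of order $n^{-3/20}$ on one of these two classes.

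\section{Conclusion}\label{sec:conclusion}

We have determined, at the level of rate exponents, when the threshold and the complexity of a heavy-tailed regression model can be selected together. For $\rho\le-1$, an explicit validation rule applies to any list of fitted models. For $\rho\le-1/2$, full adaptation over trees is still possible. Beyond this value one needs prior information on $\rho$ or on the size of the tree, and Corollary \ref{cor} says how much.

The results have some limits. The logarithmic factors are not optimized. The estimators of Theorems \ref{th:minimax} and \ref{th:frontier} search over all trees, and we do not claim that greedy CART attains their rates. The lower bound of Theorem \ref{th:frontier} uses very small leaves and the polynomial range of the scale, so the answer may differ under a minimal leaf size or with bounded scales. Finally, as in \citep{farkas}, only positive tail indices are covered.

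\appendix

\section{Proofs}

Sections \ref{pf:conc} and \ref{pf:dev} analyze a single check. The following sections prove the results in the order of their statement. The distributions used in the lower bounds are built in Section \ref{sec:tech}.

\subsection{Concentration inequalities}\label{pf:conc}

Let $T$ be a sum of independent, or negatively associated, Bernoulli variables with $\E T=s$. Chernoff's inequality bounds $\PP(T\ge t)$ for $t\ge s$, and $\PP(T\le t)$ for $t\le s$, by $\exp\{-t\log(t/s)+t-s\}$, see \citep{dubhashi}. Since $t\log(t/s)-t+s\ge(\sqrt t-\sqrt s)^2$,
\begin{equation}\label{eq:chernoff}
\PP\big(|\sqrt T-\sqrt{\E T}|>\sqrt\omega\big)\le2e^{-\omega},\qquad\omega>0 .
\end{equation}
Nondecreasing functions of distinct coordinates of a multinomial vector are negatively associated \citep{dubhashi}.

Put $\Pi_a(B,v)=e^v\,\PP(Z>z_{a(X)}(v)\mid X\in B)$. Apply \eqref{eq:chernoff} to $n\mu_n(B)$, and then to the number of exceedances given $n\mu_n(B)$. For fixed $(a,B,v)$, with probability at least $1-4e^{-\omega}$,
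\begin{equation}\label{eq:good}
\big|\sqrt{\mu_n(B)}-\sqrt{\mu(B)}\big|\le\sqrt{\frac\omega n},\qquad
\Big|\sqrt{\widehat\Pi_a(B,v)}-\sqrt{\Pi_a(B,v)}\Big|\le\sqrt{\frac{e^v\omega}{n\mu_n(B)}} .
\end{equation}
The second inequality is void if $\mu_n(B)=0$. In each proof, the \emph{good event} is the event that \eqref{eq:good} holds for all the triples that the procedure may use.

Suppose that $m\ge4\omega/n$. On the good event, $\mu_n(B)\ge m$ implies $\mu(B)\ge m/4$. Likewise, if the four witnesses of $\{a,b\}$ at $(\eta,w)$ all have $\mu_n(B)<m$, then
\begin{equation}\label{eq:level}
\mu\{\eta<D(a,b)\le2\eta\}\le16m .
\end{equation}

\subsection{Deviation results for the checks}\label{pf:dev}

Let $P\in\mathcal P(\tau)$, let $a,b$ be candidates, and put $U=\{D(\theta,a)=1\}$. The contribution of $U$ to $\Pi_b$ is
\[
\Gamma_b(B,v)=e^v\,\PP\big(X\in U,\ Z>z_{b(X)}(v)\mid X\in B\big)\le e^v\mu(U)/\mu(B).
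\]
Define $\Gamma_a$ in the same way, with the same set $U$. When $\tau=0$, we read $e^{-(v-w_*)/\tau}$ as $0$.

\begin{lemma}\label{l:pop}
Let $n$ be large, $\mu(B)>0$, $v\in[w_*,L]$ and $\eta\in\mathcal E$. Put
\[
r=C\big\{\Delta(\theta,a)\mu(B)^{-1/2}+e^{-(v-w_*)/\tau}\big\},
\]
for a suitable $C$ not depending on $\tau$. Then, at $(B,v)$:
\begin{enumerate}
\item[(i)] $|\Pi_a-\Gamma_a-1|\le r$;
\item[(ii)] if $(B,v)$ is a witness of $\{a,b\}$ for $\eta$, then $|\Pi_b-\Gamma_b-1|\ge4\zeta-r$;
\item[(iii)] if $B\subset\{D(a,b)\le2\eta\}$, then $\Pi_b-\Gamma_b\ge1-C\eta-r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|g|\le1$ and $x\notin U$. Then $z_a(v)+g=z_\theta(v)+g+g'$ with $|g'|\le D(\theta,a)<1$. This point is at least $\lambda$, because $\gamma v\ge2$. At this point $\Hb_\theta$ equals $e^{-v-(g+g')/\gamma}\le e^{-(v-w_*)}$. So \eqref{eq:hall} gives
\[
\big|e^v\Fb(z_a(v)+g\,|\,x)-e^{-g/\gamma(x)}\big|\le C\big\{D(\theta,a)+e^{-(v-w_*)/\tau}\big\}.
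\]
On $U$ we have $e^{-g/\gamma}\le C=CD(\theta,a)$. Averaging over $B$ and using the Cauchy--Schwarz inequality,
\[
\Big|e^v\,\PP\big(X\notin U,\ Z>z_a(v)+g\mid X\in B\big)-\E\big[e^{-g/\gamma(X)}\mid X\in B\big]\Big|\le r .
\]
The choice $g=0$ gives (i). For (ii), take $g=\pm\eta/(3L)$ with the sign of the witness, and use that $\Fb(\cdot|x)$ is nonincreasing. We have $e^{-g/\gamma}\le e^{-8\zeta}\le1-4\zeta$ if $g>0$, and $e^{-g/\gamma}\ge1+4\zeta$ if $g<0$. For (iii) with $\eta\le1/4$, we have $z_b(v)\le z_a(v)+2\eta$ on $B$, and we take $g=2\eta$. For $\eta=1/2$, (iii) is trivial.
\end{proof}

\begin{lemma}\label{l:check}
Let $v\in[w_*,L]$, $\eta\in\mathcal E$ and $m>0$ satisfy
\begin{equation}\label{eq:cond}
\frac{\Delta(\theta,a)}{\sqrt m}+e^{-(v-w_*)/\tau}+\frac{e^v\mu(U)}m+\sqrt{\frac{e^v\omega}{nm}}\le\frac{C\eta}{L^2}.
\end{equation}
For $n$ large, on the good event, if $\mu_n(B)\ge m$ then $a$ passes the check $(B,v,\eta)$. If moreover $(B,v)$ is a witness of $\{a,b\}$ for $\eta$, then $b$ fails it.
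\end{lemma}

\begin{proof}
Condition \eqref{eq:cond} implies $m\ge4\omega/n$, hence $\mu(B)\ge m/4$. Therefore $r$, $\Gamma_a$, $\Gamma_b$ and the last bound in \eqref{eq:good} are all $O(\eta/L^2)=o(\zeta)$. By Lemma \ref{l:pop}, $|\widehat\Pi_a-1|=o(\zeta)$ and $|\Pi_b-1|\ge4\zeta-o(\zeta)$. If $b$ passed the check, \eqref{eq:good} would give $|\Pi_b-1|\le2\zeta+o(\zeta)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:oracle}}\label{pf:oracle}

At most $4M^2|\mathcal E|^2$ triples are used, so the good event has probability at least $1-1/n$. Let $a$ be a best candidate and $\delta_0=\Delta(\theta,a)$. Then $\mu(U)\le\delta_0^2$. Let $\delta_*$ be the smallest element of $\mathcal E$ such that
\[
\delta_*\ge\max\big\{\delta_0^{2/(1+\bar\tau)},\ (\omega/n)^{1/(2+\tau)}\big\}.
\]
If there is none, the theorem is trivial. Otherwise $\delta_*$ is at most twice this maximum.

Let $\eta\ge\delta\ge\delta_*$. Then $\delta_0\le\delta$, $\delta_0^2\le\delta^{1+\bar\tau}$ and $\omega/(n\delta^2)\le\eta^\tau$. From \eqref{eq:wm},
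\[
\frac{\delta_0}{\sqrt m}\le\frac\eta{L^2},\qquad e^{-(w-w_*)/\tau}\le\frac\eta{L^2},\qquad
\frac{e^w\delta_0^2}m\le\frac{C\eta}{L^5}\Big(\frac\delta\eta\Big)^{\bar\tau-1},\qquad\frac{e^w\omega}{nm}\le\frac{C\eta^2}{L^5}.
\]
So \eqref{eq:cond} holds at the depths $w$ and $w+1$. By Lemma \ref{l:check}, $a$ is $\delta_*$-admissible, and hence so is $\widehat\theta$. By the same lemma, $\widehat\theta$ would fail any check of order $\delta_*$ coming from a witness of $\{a,\widehat\theta\}$. There is thus no such check, and \eqref{eq:level} holds for $b=\widehat\theta$, $m=m(\eta,\delta_*)$ and every $\eta\ge\delta_*$ (trivially when $m>1$). Consequently
\[
\Delta(a,\widehat\theta)^2\le\delta_*^2+\sum_{\eta\ge\delta_*}64\eta^2m(\eta,\delta_*)\le CL^{2\bar\tau+6}\delta_*^2 .
\]
The triangle inequality ends the proof. \qed

\subsection{Proof of Theorem \ref{th:nooracle}}\label{pf:nooracle}

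We use the notations of Section \ref{sec:tech}. Apply Lemma \ref{l:two} with $\delta$ such that $8\delta p_\delta=\delta_0^2$, so that $\delta=c\,\delta_0^{2/(1+\tau)}$. Take $\theta_1=(0,\gm)$, and let $\theta_2$ be the parameter of $P_\delta$. The oracle error is $0$ under $P_\delta$, and at most $\sqrt{8\varepsilon}=\delta_0$ under the other laws of the lemma. This proves the first statement.

For the second, put $k'=k(1+1/\tau)<1$ and $g(w)=G_1(w)-e^{-w}$. The function $g$ vanishes on $[0,w_0]$, and $g(w_0+t)=p_\delta(e^{-(1-\delta)t}-e^{-t})$ for $t\ge0$. Hence, for $\delta\le(1-k')/2$,
\[
0\le g(w),\qquad g(w)+|g'(w)|\le C\delta\,p_\delta^{1-k'}e^{-k'w}.
\]
Let $\varepsilon=C'\delta p_\delta^{1-k'}$, which is of order $\delta^{(1+\tau)(1-k)}$, and set $G_3(w)=e^{-kw}+(1-\varepsilon)g(w)/\varepsilon$. If $C'$ is large and $\delta$ is small, $G_3$ is a survival function and $|G_3(w)-e^{-kw}|\le Ae^{-k'w}$. So both $G_3$ and $e^{-kw}$ satisfy \eqref{eq:hall} with parameter $(0,\gM)$. Moreover
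\[
(1-\varepsilon)e^{-w}+\varepsilon G_3(w)=(1-\varepsilon)G_1(w)+\varepsilon e^{-kw}.
\]
Apply Lemma \ref{l:slabs} to each side of this identity, with $J\ge8n^2\varepsilon$. We obtain two priors on $\mathcal P(\tau)$ whose sample distributions are at total variation distance at most $1/4$. Let $\theta_1,\theta_2$ be the parameters of $e^{-w}$ and $G_1$. Under prior $j$, with probability at least $7/8$, we have $\theta=\theta_j$ outside a set of mass $8\varepsilon$. Call such laws regular, and choose $\delta$ so that $8\varepsilon=\delta_0^2$.

The tail indices of $\theta_1$ and $\theta_2$ differ by at least $\gm\delta$, and $\varepsilon=o(\delta)$ as $\delta\to0$. Consider the test that chooses the index closer to $\widehat\gamma$ in $L^1$. Under a regular law, it errs only if $\|\widehat\gamma-\gamma\|_1\ge\gm\delta/4$. Its two average error probabilities sum to at least $3/4$, and non-regular laws account for at most $1/4$ of this sum. So it errs with probability at least $1/4$ under some regular law. All these laws have $|\lambda|\le1$, by Lemma \ref{l:bent}. \qed

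\subsection{Proof of Theorem \ref{th:minimax}}\label{pf:minimax}

We may assume that $K$ is an integer.

\paragraph{Upper bound.} List all the trees with at most $K$ leaves, split points in $n^{-1}\mathbb Z\cap[0,1]$, and values in a grid of $\Theta_n$ of mesh $n^{-2}$. Their number $M$ satisfies $\omega=2\log(Mn)\le CKL$. Let $a$ be obtained by rounding the splits and the values of $\theta$. Rounding the splits changes the leaf of $x$ only if $x$ is within $1/n$ of one of $K-1$ hyperplanes. Elsewhere $D(\theta,a)\le1/n$. Hence $\mu(U)\le\Delta(\theta,a)^2\le CK/n$.

For $\eta\in\mathcal E$, put
\[
w(\eta)=w_*+\tau\log(L^2/\eta),\qquad m(\eta)=L^{2\tau+6}(K/n)\,\eta^{-2-\tau}.
\]
If $m(\eta)\le1$, then $w(\eta)\le L-1$, and substitution shows that \eqref{eq:cond} holds at the depths $w(\eta)$ and $w(\eta)+1$. Submit each tree of the list to the checks given by its witnesses with all the other trees at $(\eta,w(\eta))$, whenever $\mu_n(B)\ge m(\eta)$. Let $\widehat\theta$ be a tree that passes all of them, or an arbitrary tree if there is none.

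The good event has probability at least $1-1/n$. On this event, Lemma \ref{l:check} shows that $a$ passes all its checks, and that
\[
\mu\{\eta<D(a,\widehat\theta)\le2\eta\}\le\min\{1,16m(\eta)\}\le\{16m(\eta)\}^{2/(2+\tau)},\qquad\eta\in\mathcal E .
\]
Multiplying by $4\eta^2$ and summing gives $\Delta(a,\widehat\theta)^2\le4n^{-2}+L^C(K/n)^{2/(2+\tau)}$. Also,
\[
\mu\{D(\theta,\widehat\theta)=1\}\le\mu\{D(\theta,a)\ge1/2\}+\mu\{D(a,\widehat\theta)>1/2\}\le L^CK/n .
\]

\paragraph{Lower bound.} Let $X$ be uniform, and cut the cube into $K$ equal slabs. In each slab, let $Z/\gm$ have survival function $e^{-w}$ or $G_1$, with $\delta=c(K/n)^{1/(2+\tau)}$. For $\tau=0$, take $p_\delta=1$ and $G_1(w)=e^{-(1-\delta)w}$. These $2^K$ laws belong to $\mathcal T(K,\tau)$. If two of them differ in one slab, the Kullback--Leibler divergence between the samples is
\[
\frac nK\,p_\delta\{-\log(1-\delta)-\delta\}\le\frac nK\,p_\delta\delta^2\le\frac12
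\]
for $c$ small. Their total variation distance is then at most $1/2$. By Assouad's lemma \citep[Theorem 2.12]{tsybakov}, any rule that guesses the type of each slab makes at least $K/4$ errors on average under one of these laws. Guess the type whose index is closer to $\widehat\gamma$ in $L^1$ on the slab. Each error adds at least $\gm\delta/(2K)$ to $\|\widehat\gamma-\gamma\|_1$. \qed

\subsection{Proof of Theorem \ref{th:frontier}}\label{pf:frontier}

\subsubsection{Necessity}

The first inequality in \eqref{eq:frontier} follows from Theorem \ref{th:minimax}. It implies the second when $\tau'=0$. For $\tau'>0$, let $K=n^\kappa$ and apply Lemma \ref{l:two} with parameter $\tau'$, with $\varepsilon=\sqrt K/(20n)$ and with $J=\lceil8n^2\varepsilon\rceil$. At most $8\varepsilon J\le K/3$ slabs have $\lambda\ne0$, so the exact Pareto laws of the lemma belong to $\mathcal T(K,0)$. The law $P_\delta$ belongs to $\mathcal T(1,\tau')$. Since $\delta=c\,\varepsilon^{1/(1+\tau')}$, every estimator satisfies
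\begin{equation}\label{eq:pair}
\sup_{\mathcal T(n^\kappa,0)\cup\mathcal T(1,\tau')}\E\|\widehat\gamma-\gamma\|_1\ge c\,n^{-(1-\kappa/2)/(1+\tau')}.
\end{equation}
These two classes are contained in $\mathcal T(n^\kappa,\tau)$ and $\mathcal T(n^{\kappa'},\tau')$ respectively. The second inequality follows.

\subsubsection{Sufficiency: reduction to two classes}

Fix $\iota>0$. Cover the graph of $\alpha$ by finitely many small cubes that meet it. For cube $j$, let $\kappa_j,\tau_j$ be the largest values of the first two coordinates. Let $\alpha_j$ be the third coordinate of a point of the graph in the cube, minus $\iota/2$. Cubes with $\alpha_j\le0$ can be ignored, because $\Delta\le1$. The right-hand sides in \eqref{eq:frontier} are Lipschitz, so for small enough cubes
\begin{equation}\label{eq:strict}
\alpha_j<\frac{1-\kappa_j}{2+\tau_j},\qquad\min(\alpha_i,\alpha_j)<\frac{1-\kappa_i/2}{1+\tau_j}\qquad\text{for all }i,j .
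\end{equation}
Put $K_j=n^{\kappa_j}$. The classes increase with $K$ and $\tau$. It is therefore enough to find one estimator with risk $O(n^{-\alpha_j})$ on each $\mathcal T(K_j,\tau_j)$. Constants may now depend on this finite list.

Splitting the sample in two changes only constants, so we argue with two independent samples of size $n$. On the first, compute the estimator $\widehat\theta_j$ of Theorem \ref{th:minimax} for each $(K_j,\tau_j)$, and condition on the result. Call $j$ \emph{valid} if $P\in\mathcal T(K_j,\tau_j)$ and $\widehat\theta_j$ satisfies \eqref{eq:minimax}.

\begin{proposition}\label{p:duel}
For each pair $i\ne j$, there is a rule based on the second sample that discards at most one of $i,j$, and that has the following properties with probability $1-O(1/n)$. A valid index is not discarded. If neither index is discarded, then $\Delta(\widehat\theta_i,\widehat\theta_j)\le Cn^{-\min(\alpha_i,\alpha_j)}$.
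\end{proposition}

Apply these rules to all pairs. Among the indices never discarded, select one with the largest $\alpha_i$ (any index if all are discarded). If $P\in\mathcal T(K_j,\tau_j)$, then with probability $1-O(1/n)$ the index $j$ is valid and never discarded. The selected index $i$ then has $\alpha_i\ge\alpha_j$, and
\[
\Delta(\widehat\theta_i,\theta)\le\Delta(\widehat\theta_i,\widehat\theta_j)+\Delta(\widehat\theta_j,\theta)\le Cn^{-\alpha_j}.
\]
As $\Delta\le1$ and $\alpha_j<1$, the theorem follows from the proposition.

\subsubsection{Proof of Proposition \ref{p:duel}}

Label the pair so that $\tau_i\le\tau_j$. Write $\tau=\tau_j$, $a=\widehat\theta_i$, $b=\widehat\theta_j$ and $\delta=n^{-\min(\alpha_i,\alpha_j)}$. If either index is valid, then $P\in\mathcal P(\tau)$. Let
\[
N=n^\xi,\qquad h=\log N,\qquad\varepsilon_*=\delta^{\max(2,1+\tau)}N^{-4}.
\]
By \eqref{eq:strict} and \eqref{eq:minimax}, we can fix $\xi>0$ so small that, for $n$ large:
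\begin{itemize}
\item $1/n\le\delta^{2+\tau}N^{-4}$ and $\sqrt{K_i}/n\le\varepsilon_*$;
\item if $i$ is valid, $\Delta(\theta,a)\le\delta N^{-4}$;
\item if $j$ is valid, $\Delta(\theta,b)\le\delta N^{-4}$ and $\mu\{D(\theta,b)=1\}\le\varepsilon_*$.
\end{itemize}
We write $u\ll u'$ if $u\le n^{-c}u'$ for some $c>0$ and $n$ large, and $|B|$ for the Lebesgue measure of $B$. Let $\omega=2L$.

\paragraph{Step 1: the rule.} For $\eta\in\mathcal E$ with $\eta\ge\delta$, put
\[
m=\frac{\delta^2}{L\eta^2},\qquad w=w_*+\tau\log(1/\eta)+2h .
\]
Note that $m\ge4\omega/n$, and that $e^{w+1+h}\le C\delta^{-\tau}N^3\le n$. If, for every such $\eta$, all witnesses of $\{a,b\}$ at $(\eta,w)$ have $\mu_n(B)<m$, nothing is discarded. On the good event, \eqref{eq:level} then gives $\Delta(a,b)^2\le4\delta^2+\sum_\eta64\eta^2m\le C\delta^2$.

Otherwise, fix one $\eta$ and one witness $(B,v)$ with $\mu_n(B)\ge m$, and submit $b$ to the two tests below. Discard $i$ if $b$ passes both, and discard $j$ if not.

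The \emph{calibration test} consists of the three checks $(B,v',\eta)$ with $v'\in\{v-h,v,v+h\}$.

For the \emph{collision test}, let $s\in[1,L]$ and $k$ be integers, and put
\[
B_{s,k}=\{x\in B:k-1<z_b(s)\le k\}.
\]
For each $s$, only $O(L)$ of these sets are nonempty. A \emph{grid} is the partition of the cube into dyadic boxes with given side lengths, each at least $1/(2n^2)$. There are $O(L^d)$ grids. For each $(s,k)$, each grid, and each $t=2^{-l}/n\ge n^{-3}$ with $l\in\{0,1,\dots\}$, define a family of disjoint cells
\[
\mathcal Q=\big\{R\cap B_{s,k}:\ R\text{ in the grid},\ t/2<|R\cap B_{s,k}|\le t\big\}.
\]
Let $T_{\mathcal Q}$ be the number of cells of $\mathcal Q$ that contain at least two observations exceeding $z_b(s)$. The test is passed if, for all these families,
\begin{equation}\label{eq:collision}
T_{\mathcal Q}\le L^2\big\{1+n^2t\,(e^{-2s}|B|+\varepsilon_*)\big\}.
\end{equation}

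Each $T_{\mathcal Q}$ is a sum of negatively associated Bernoulli variables. We add to the good event the bounds $|\sqrt{T_{\mathcal Q}}-\sqrt{\E T_{\mathcal Q}}|\le\sqrt\omega$, for all families and all possible witnesses. There are at most $L^C$ conditions in total, so the good event has probability $1-O(1/n)$. We work on it from now on. In particular, $\mu(B)\ge m/4$.

Since $\delta\le\eta\le1$, we have $\eta^{2-\tau}\delta^{\max(0,\tau-1)}\le\eta$. Together with $e^v\le C\eta^{-\tau}N^2$, this gives
\begin{equation}\label{eq:small1}
\frac{\delta N^{-4}}{\sqrt m}+\frac{e^v\varepsilon_*}m\le\frac{CL\eta}{N^2}.
\end{equation}
At each of the three depths $v'$, we also have
\begin{equation}\label{eq:small2}
e^{-(v'-w_*)/\tau}\ll\eta,\qquad\frac{e^{v'}\omega}{nm}\le\frac{CL^2\eta^{2-\tau}\delta^\tau}N\ll\eta^2 .
\end{equation}

\paragraph{Step 2: if $j$ is valid, $b$ passes both tests.} By \eqref{eq:small1} and \eqref{eq:small2}, condition \eqref{eq:cond} holds at the three depths with $b$ in the role of $a$. So $b$ passes the calibration test, by Lemma \ref{l:check}.

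Outside $U_b=\{D(\theta,b)=1\}$, \eqref{eq:hall} gives $\Fb(z_b(s)|x)\le Ce^{-s}$. An observation thus falls in a cell $Q$ and exceeds $z_b(s)$ with probability $\pi_Q\le Ce^{-s}|Q|+\mu(Q\cap U_b)$. Hence
\[
\E T_{\mathcal Q}\le n^2\sum_{Q\in\mathcal Q}\pi_Q^2\le Cn^2t\,(e^{-2s}|B|+\varepsilon_*).
\]
Since $T_{\mathcal Q}\le2\E T_{\mathcal Q}+2\omega$, inequality \eqref{eq:collision} holds.

\medskip
In the remaining steps, we suppose that $i$ is valid and that $b$ passes both tests, and we derive a contradiction. We shall use that
\begin{equation}\label{eq:rough}
c\,\Hb_{\theta(x)}(z)\le\Fb(z|x)\le(1+A)\Hb_{\theta(x)}(z)\qquad\text{for all }z\in\mathbb R .
\end{equation}
The lower bound follows from \eqref{eq:hall} far enough in the tail, and from monotonicity elsewhere.

\paragraph{Step 3: the collision test limits the mass of large scales.} We claim that, for all integers $s\in[1,L]$,
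\begin{equation}\label{eq:scales}
\mu\big(B\cap\{\lambda\ge z_b(s)\}\big)\le L^C\big(e^{-2s}\mu(B)+\varepsilon_*\big).
\end{equation}
It suffices to prove this bound for each set $W=B_{s,k}\cap\{\lambda>k-1\}$. On $W$ we have $z_b(s)<\lambda+1$, so $\Fb(z_b(s)|x)\ge c$ by \eqref{eq:rough}.

The set $\{\lambda>k-1\}$ is a union of at most $K_i$ leaves of $\theta$. After removal of a boundary layer of volume at most $2d/n^2$, each leaf is a disjoint union of $O(L^d)$ boxes from the grids. The total volume removed is at most $2d/n\le2d\varepsilon_*$. Let $V$ be the volume of what remains of $W$. We may assume that $V\ge\varepsilon_*$.

Halve, along the first coordinate, every box $R$ with $|R\cap B_{s,k}|>1/n$, and repeat until there is none. Such a box has first side larger than $1/n$. So there are $O(L)$ rounds, and all boxes stay in the grids. At most $nV$ boxes are halved in each round. We end with at most $J=CL^d(K_i+nV)$ disjoint cells $R\cap B_{s,k}\subset W$. Each has volume at most $1/n$, and their total volume is $V$.

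The cells of volume less than $V/(2J)$ have total volume at most $V/2$. As $V/(2J)\ge n^{-3}$, the others belong to $O(L^{d+1})$ of the families of Step 1. Thus one family $\mathcal Q$, with $t\ge V/(2J)$, contains cells inside $W$ of total volume at least $cV/L^{d+1}$. For each of these cells, $ct\le\pi_Q\le C/n$, so it receives two exceedances with probability at least $cn^2t^2$. Therefore
\[
\frac{c\,n^2tV}{L^{d+1}}\le\E T_{\mathcal Q}\le2T_{\mathcal Q}+2\omega .
\]
With \eqref{eq:collision}, this gives $V\le L^C\{(n^2t)^{-1}+e^{-2s}|B|+\varepsilon_*\}$. Finally,
\[
\frac1{n^2t}\le CL^d\Big(\frac{K_i}{n^2V}+\frac1n\Big)\le CL^d\varepsilon_*,
\]
because $K_i/n^2\le\varepsilon_*^2$ and $V\ge\varepsilon_*$. This proves \eqref{eq:scales}.

\paragraph{Step 4: comparison of three depths.} Write $b=(\lambda_b,\gamma_b)$. For $x\in B$, put $\beta=\gamma_b/\gamma$ and $S=(\lambda-\lambda_b)/\gamma_b$. Then $\{S\ge s\}=\{\lambda\ge z_b(s)\}$, and
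\[
\Psi(u):=e^u\,\Hb_\theta(z_b(u))=\exp\{u-\beta(u-S)_+\}.
\]
We claim that
\begin{equation}\label{eq:three}
\Psi(v)\le N^{-\xi}\{\Psi(v-h)+\Psi(v+h)\}+Ne^{\min(S_+,v)} .
\end{equation}
If $S>v-h$, then $\Psi(v)\le e^v\le Ne^{\min(S,v)}$. If $S\le v-h$, then $\log\Psi$ is affine on $[v-h,v+h]$ with slope $1-\beta$. When $|1-\beta|\ge\xi$, the value $\Psi(v)$ is at most $e^{-\xi h}=N^{-\xi}$ times one of the two end values. When $|1-\beta|<\xi$,
\[
\log\Psi(v)\le v-\beta(v-S_+)\le S_++\xi v\le S_++h,
\]
and $S_+\le v$. This proves \eqref{eq:three}.

\paragraph{Step 5: the contradiction.} Let $U=\{D(\theta,a)=1\}$, so that $\mu(U)\le\delta^2N^{-8}$. Integrate \eqref{eq:three} over $B\cap U$, and use \eqref{eq:rough}:
\begin{equation}\label{eq:gamma}
\Gamma_b(B,v)\le CN^{-\xi}\{\Gamma_b(B,v-h)+\Gamma_b(B,v+h)\}+\frac{CN}{\mu(B)}\int_{B\cap U}e^{\min(S_+,v)}\,d\mu .
\end{equation}
By \eqref{eq:small1} and \eqref{eq:small2}, the remainder of Lemma \ref{l:pop} satisfies $r\ll\eta$ at the three depths. Since $b$ passes the calibration test, \eqref{eq:good} and \eqref{eq:small2} give
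\begin{equation}\label{eq:passed}
|\Pi_b(B,v')-1|\le3\zeta,\qquad v'\in\{v-h,v,v+h\}.
\end{equation}
Lemma \ref{l:pop}(iii) then yields $\Gamma_b(B,v\pm h)\le C\eta$. So the first term in \eqref{eq:gamma} is $\ll\eta$.

For the second term, note that
\[
e^{\min(S_+,v)}\le e\Big(1+\sum_{1\le s\le v}e^s\,\mathbf 1\{S\ge s\}\Big),
\]
and that $\mu(B\cap U)\le\delta N^{-4}\sqrt{\mu(B)}$. By \eqref{eq:scales} and the inequality $\min(x,y+z)\le\sqrt{xy}+z$,
\[
\mu\big(B\cap U\cap\{S\ge s\}\big)\le L^C\big\{\delta N^{-4}\sqrt{\mu(B)}\,e^{-s}+\varepsilon_*\big\}.
\]
The second term in \eqref{eq:gamma} is therefore at most
\[
L^CN\Big(\frac{\delta N^{-4}}{\sqrt m}+\frac{e^v\varepsilon_*}m\Big),
\]
which is $\ll\eta$ by \eqref{eq:small1}. Thus $\Gamma_b(B,v)=o(\zeta)$. Lemma \ref{l:pop}(ii) now gives $|\Pi_b(B,v)-1|\ge4\zeta-o(\zeta)$, which contradicts \eqref{eq:passed}. So a valid $i$ is not discarded. \qed

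\subsection{Proof of Corollary \ref{cor}}

The function $\alpha^*$ violates \eqref{eq:frontier} at $(\kappa,\tau),(\kappa',\tau')$ exactly when
\[
\frac{1-\kappa'}{2+\tau'}>\frac{1-\kappa/2}{1+\tau'}\qquad\text{and}\qquad\frac{1-\kappa}{2+\tau}>\frac{1-\kappa/2}{1+\tau'}.
\]
The first inequality is impossible if $\kappa=\kappa'$, and the second if $\tau=\tau'$. This gives (i).

In general, the first inequality forces $\kappa>2/(2+\tau')$. Then $(1-\kappa)/(1-\kappa/2)<\tau'/(1+\tau')$, and the second forces $\tau'>\tau+2$. Conversely, if $\tau_+>\tau_-+2$, both hold for $\kappa'=0$, $\tau'=\tau_+$, $\tau=\tau_-$ and $\kappa$ slightly larger than $2/(2+\tau_+)$. This gives (ii).

For (iii), take $\tau'$ so large that $\kappa>2/(2+\tau')$. The risk on $\mathcal T(1,\tau')$ is then of smaller order than the right-hand side of \eqref{eq:pair}. That bound must therefore hold on $\mathcal T(n^\kappa,0)$. Let $\tau'\to\infty$. \qed

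\section{Technical Lemmas}\label{sec:tech}

In this section $\tau>0$, and all survival functions are those of $Z/\gm$. For $\delta>0$ smaller than a constant, put $p_\delta=(2\tau\delta/A)^\tau<1$.

\begin{lemma}\label{l:bent}
Let $G$ be an absolutely continuous survival function with $G(0)=1$ and $G(w_0)=p_\delta$. Suppose that its hazard rate lies in $[1-\delta,1]$ on $[0,w_0]$, and equals $1-\delta$ after $w_0$. For $\delta$ small, the corresponding law satisfies \eqref{eq:hall} with $\gamma=\gm/(1-\delta)$ and $|\lambda|\le1$.
\end{lemma}

\begin{proof}
Let $q(w)=p_\delta e^{-(1-\delta)(w-w_0)}$. Then $G=q$ after $w_0$, and $1\le G/q\le e^{\delta(w_0-w)}$ on $[0,w_0]$. Hence $q(w_1)=1$ for some $w_1\in[-2\delta w_0,0]$. The same bounds on $G/q$ hold on $[w_1,0]$, where $G=1$. Take $\lambda=\gm w_1$. It tends to $0$ with $\delta$, because $w_0\le2\log(1/p_\delta)$.

On $[w_1,w_0]$, put $y=q/p_\delta\ge1$ and $\delta'=\delta/(1-\delta)\le2\delta\le1/\tau$. By convexity of $u\mapsto y^u$,
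\[
0\le G/q-1\le y^{\delta'}-1\le\delta'\tau\,(y^{1/\tau}-1)\le2\tau\delta\,p_\delta^{-1/\tau}q^{1/\tau}=Aq^{1/\tau}.\qedhere
\]
\end{proof}

We use two such functions. The first, $G_1$, has hazard rate $1$ up to $w_0=\log(1/p_\delta)$.

The second, $G_2$, is a mixture of exact Pareto laws that all have index $\gm$. Let $\varepsilon=\delta p_\delta$, and define $w_0>0$ by $\varepsilon+(1-\varepsilon)e^{-w_0}=p_\delta$. Let $E,E'$ be independent standard exponential variables. Independently of them, choose $S=0$ with probability $1-\varepsilon$, and $S=w_0+E'/(1-\delta)$ otherwise. Let $G_2$ be the survival function of $S+E$. On $[0,w_0]$, $G_2(w)=\varepsilon+(1-\varepsilon)e^{-w}$ has hazard rate $1-\varepsilon/G_2\in[1-\delta,1]$. For $t\ge0$,
\[
G_2(w_0+t)=(1-\delta)p_\delta e^{-t}+\frac\varepsilon\delta\big\{e^{-(1-\delta)t}-(1-\delta)e^{-t}\big\}=p_\delta e^{-(1-\delta)t}.
\]
So Lemma \ref{l:bent} applies to $G_2$. Let $P_\delta\in\mathcal T(1,\tau)$ be the law under which $X$ is uniform on $[0,1]^d$, and $Z/\gm$ is independent of $X$ with survival function $G_2$.

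\begin{lemma}\label{l:slabs}
Let $G$ be a random survival function that equals a fixed $G^\circ$ with probability at least $1-\varepsilon$. Let $X$ be uniform, cut the cube into $J$ equal slabs along the first coordinate, and give each slab an independent copy of $G$ as its conditional law. The resulting distribution of the sample is within total variation distance $n^2\varepsilon/J$ of that of an i.i.d.\ sample with conditional survival function $\E G$. With probability at least $7/8$, at most $8\varepsilon J$ slabs receive a function other than $G^\circ$.
\end{lemma}

\begin{proof}
Attach an independent copy of $G$ to each observation. In the i.i.d.\ model, each observation uses its own copy. In the slab model, it uses the copy of the first observation in its slab. The two samples can be made equal unless two observations share a slab and one of their copies differs from $G^\circ$. This has probability at most $\binom n2\,2\varepsilon/J$. The last statement is Markov's inequality.
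\end{proof}

\begin{lemma}\label{l:two}
Let $\delta\le c$, $n$ be large, $\varepsilon=\delta p_\delta$ and $J\ge8n^2\varepsilon$. Consider $P_\delta$, together with the laws in $\mathcal P(0)$ for which $X$ is uniform, $\gamma\equiv\gm$, and $\lambda$ is constant on each of the $J$ slabs and nonzero on at most $8\varepsilon J$ of them. For every estimator, one of these laws satisfies $\PP(\|\widehat\gamma-\gamma\|_1\ge\gm\delta/2)\ge1/4$.
\end{lemma}

\begin{proof}
Let $\widetilde S=S\,\mathbf 1\{\gm S\le a_0L\}$. Since $\PP(S>w)\le G_2(w)\le e^{-(1-\delta)w}$ and $a_0>\gm$,
\[
n\,\PP(\widetilde S\ne S)\le n^{1-(1-\delta)a_0/\gm}\le1/8
\]
for $\delta$ small and $n$ large. Give the slabs exact Pareto laws whose parameters are independent copies of $(\gm\widetilde S,\gm)\in\Theta_n$. By Lemma \ref{l:slabs}, the distribution of the sample is within total variation distance $1/4$ of $P_\delta^{\otimes n}$.

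Let $\Omega=\{\|\widehat\gamma-\gm\|_1\ge\gm\delta/2\}$. The probability of $\Omega^c$ under $P_\delta$ and the average probability of $\Omega$ in the slab model sum to at least $3/4$. Draws with more than $8\varepsilon J$ nonzero slabs account for at most $1/8$ of this sum. So either $\Omega$ has probability at least $1/4$ under one of the listed Pareto laws, or $\Omega^c$ has probability at least $1/4$ under $P_\delta$. Under $P_\delta$ we have $\gamma-\gm\ge\gm\delta$, so the error on $\Omega^c$ is at least $\gm\delta/2$.
\end{proof}

\end{document}
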